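# Observability of transport equations on domains of small volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $\partial_tu+V(t)\cdot\nabla u=0$ in $\Omega\times(0,T)$, where $\Omega\subset\mathbb R^d$, $d\ge2$, is a smooth bounded domain. How many parameters must a Lipschitz family of velocities have, if every domain of sufficiently small volume is to be observed from its boundary by some member? We show that the least possible number is $d$, and that it suffices to adjust the speed. Let $H$ be smooth, with nonzero Wronskian at one time, and let $V=qH$, where $q$ ranges over a compact set of positive polynomials of bounded degree. For every $s>d-1$, the speeds $q$ for which observability fails have $s$-dimensional Hausdorff content at most $C|\Omega|$, whatever the shape of $\Omega$. The proof rests on a multi-parameter smoothing estimate for averages over space curves.

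## 1 Introduction

Let $d\ge2$ and $T>0$. By a *domain* we mean a bounded connected open set $\Omega\subset\mathbb R^d$ with smooth boundary. We write $|\Omega|$ for its volume, $\nu$ for its outward unit normal, and $Q:=\Omega\times(0,T)$. Given $V\in C([0,T];\mathbb R^d)$, we study the real solutions $u\in H^1(Q)$ of
$$
\partial_tu+V(t)\cdot\nabla u=0\quad\text{in }Q. \tag{1}
$$

### Problem formulation

**Definition 1.1.** The velocity $V$ *observes* $\Omega$ if there is $C>0$ such that every solution of (1) satisfies
$$
\|u(\cdot,t)\|_{L^2(\Omega)}\le C\|u\|_{L^2(\partial\Omega\times(0,T))},\qquad 0\le t\le T.
$$

Cannarsa, Floridia and Yamamoto [4] proved that $V$ observes $\Omega$ if its direction stays in a narrow cone for long enough. Their condition forces $T\min|V|>\operatorname{diam}\Omega$. They also showed, with a rotating velocity, that time dependence can destroy observability.

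We ask whether time dependence can also help. Can a velocity be chosen from a fixed finite-parameter family so that small *volume* alone guarantees observability? Constant velocities of bounded size cannot achieve this, because of Besicovitch sets.

Fix $H\in C^\infty([0,T];\mathbb R^d)$ such that
$$
\det\big(H(t_*),H'(t_*),\dots,H^{(d-1)}(t_*)\big)\ne0\quad\text{for some }t_*\in[0,T]. \tag{2}
$$
For $k\ge1$, let $\mathcal P_k\simeq\mathbb R^k$ be the space of real polynomials of degree less than $k$. Let $\mathcal K\subset\mathcal P_k$ be a compact set of polynomials that are positive on $[0,T]$. We consider the velocities $V=qH$, $q\in\mathcal K$, and their trajectories
$$
\gamma_q(t):=\int_0^tq(\tau)H(\tau)\,d\tau .
$$
These velocities have the same direction at each time, so they share the cones of [4].

The Hausdorff content $\mathcal H^s_\infty(Z)$ is the infimum of $\sum_i(\operatorname{diam}Z_i)^s$ over the countable covers of $Z$.

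### Main results

**Theorem 1.2.** *Assume (2). For every domain $\Omega$ there is a compact set $\mathcal E\subset\mathcal K$ such that, for $q\in\mathcal K\setminus\mathcal E$ and $V=qH$, all solutions of (1) satisfy*
$$
\|u(\cdot,t)\|^2_{L^2(\Omega)}\le\int_0^T\!\!\int_{\partial\Omega}|V\cdot\nu|\,u^2\,dS\,d\tau,\qquad0\le t\le T, \tag{3}
$$
*and such that, with $C_s$ independent of $\Omega$,*
$$
\mathcal H^s_\infty(\mathcal E)\le C_s|\Omega|\qquad\text{for every }s>d-1. \tag{4}
$$
*In particular:*

(a) *If $\dim_H\mathcal K>d-1$, there is $v_0>0$ such that every domain with $|\Omega|<v_0$ is observed by $qH$ for some $q\in\mathcal K$.*

(b) *If $k\ge d$, the Lebesgue measure of $\mathcal E$ in $\mathcal P_k$ is at most $C'_s|\Omega|^{k/s}$ for every $s\in(d-1,k]$.*

Taking for $\mathcal K$ a ball in $\mathcal P_d$, we see that $d$ parameters suffice. Fewer do not, even if the directions may be changed as well.

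**Theorem 1.3.** *Let $\mathcal F\subset C([0,T];\mathbb R^d)$ have, for each $\rho\in(0,1]$, a $\rho$-net in the uniform norm with at most $C\rho^{1-d}$ elements. Then there are domains of arbitrarily small volume that no $V\in\mathcal F$ observes.*

The hypothesis holds for every Lipschitz image of a bounded subset of $\mathbb R^{d-1}$.

Theorem 1.2 follows from a smoothing estimate. For $\chi\in C_c^\infty(0,1)$, $\beta\in C_c^\infty(\mathbb R^d\setminus\{0\})$ and $\lambda\ge1$, set
$$
A_\lambda f(x,q):=\int_0^1\big(\beta(D/\lambda)f\big)(x+\gamma_q(t))\,\chi(t)\,dt .
$$

**Theorem 1.4.** *Let $T=1$, and suppose that the determinant in (2) vanishes nowhere on $[0,1]$. Let $N:=d+k$ and $N(N-1)\le p<\infty$. For every $\varepsilon>0$ there is $C>0$ such that*
$$
\|A_\lambda f\|_{L^p(\mathbb R^d\times\mathcal K)}\le C\lambda^{-\frac{k+1}p+\varepsilon}\|f\|_{L^p(\mathbb R^d)},\qquad\lambda\ge1 .
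$$

**Example 1.** Let $H(t)=(-\sin t,\cos t)$, the rotating velocity of [4]. Constant speeds $q\in[1,2]$ give circular trajectories, and a domain of arbitrarily small area can defeat all of them. Among the speeds $a_0+a_1t$ with $a\in[1,2]^2$, only a fraction $O(|\Omega|^{2-\varepsilon})$ can fail. For the helical velocity $(-\sin t,\cos t,1)$ in $\mathbb R^3$, a compact family of affine speeds never suffices, whereas a ball of quadratic speeds does.

Some comments are in order.

1. By Theorem 1.3, applied to a cube $\mathcal K$ of dimension $d-1$, estimate (4) is false for $s=d-1$.

2. The exponent in (b) cannot exceed $k/(d-1)$ when $\mathcal K$ has an interior point $q_0$. Indeed, the $r$-neighbourhood of $\gamma_{q_0}([0,T])$ lies in a domain of volume $O(r^{d-1})$. By Lemma 3.1, this domain is not observed by $qH$ when $|q-q_0|\le cr$. We do not decide whether the exponent $k/(d-1)$ itself is attained.

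3. For analytic $H$, condition (2) is necessary for (a). If it fails, $H$ takes its values in a hyperplane, and all the trajectories fit in an arbitrarily thin domain.

4. Fix $H$ and $\mathcal K$ on $[0,1]$ as in (a). By scaling, *every* domain is observed in time $T=C|\Omega|^{1/d}$ by one of the uniformly bounded velocities $(qH)(t/T)$.

### Main references and outline of the paper

Floridia and Takase [6] simplified the Carleman argument of [4] and allowed $V$ to vanish. As in [4], their observation time is determined by distances from a point outside $\Omega$. We use no Carleman estimate. An elementary energy argument reduces our question to one about packing curves into small sets.

Besicovitch and Rado [2] and Kinney [11] packed circles of all radii into a null set. Sawyer [15] and Wisewell [16] extended this to general differentiable families. Theorem 1.3 is a version of their results, and its proof uses their idea of treating different times at different scales. In the other direction, Marstrand [13] showed that a plane set containing a congruent copy of every unit arc has area bounded below. That family is infinite-dimensional. Wolff [17] derived positive-measure results for circles from local smoothing.

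For $d=2$, multi-parameter smoothing estimates of the order in Theorem 1.4 are due to Chen, Guo and Yang [5]. For $k=1$ the curves are dilates of one curve, and the estimate is due to Ko, Lee and Oh [12]; see also Gan, Maldague and Oh [8]. Ham, Ko, Lee and Oh [9] studied $k$-parameter coordinate dilations. There the order of smoothing remains $2/p$, and the sharp dimensional threshold for a union of curves to have positive measure is $d+k-2$. For our families, each new parameter gains a further $1/p$, and the threshold stays at $d-1$ (Proposition 3.2). Thus the new range in Theorem 1.4 is $d\ge3$, $k\ge2$.

The reason for this gain is that the maps $(x,q)\mapsto x+\gamma_q(t)$ are, in suitable coordinates, projections onto osculating spaces of a nondegenerate curve in $\mathbb R^{d+k}$. Such projections were studied by Gan, Guo and Wang [7] and by Jeon and Oh [10]. The theorem of [10] gives positive measure above dimension $d$, which would require $d+1$ parameters. To reach the optimal number we also exploit oscillation in $t$. This calls for a decoupling inequality with unequal thicknesses (Proposition 2.3). We deduce it from the theorem of Bourgain, Demeter and Guth [3], adapting methods of [1, 7, 14].

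Section 2 proves Theorem 1.4, and Section 3 proves Theorem 1.2. Theorem 1.3 is proved in the Appendix.

## 2 Proof of the smoothing estimate

### 2.1 Some preliminary lemmas

Fix $k\ge1$, $N\ge k+2$, $\Lambda\ge1$ and $N(N-1)\le p<\infty$. Constants in this subsection may depend on these numbers.

A *system* is an $N$-dimensional real vector space $X$, together with a linear identification of $X^*$ with the space of solutions on $[0,1]$ of an equation
$$
G^{(N)}=\sum_{j=k}^{N-1}c_j(t)\,G^{(j)},\qquad c_j\in C([0,1]),\quad\sum_j|c_j(t)|\le\Lambda .
$$
The *spectrum* of a function on $X$, that is, the support of its Fourier transform, is then a set of solutions $G$. We shall use three facts.

**(S1)** For each $t$, the map $G\mapsto(G(t),\dots,G^{(N-1)}(t))$ is an isomorphism onto $\mathbb R^N$. For $0\le m\le k$, Gronwall's inequality gives
$$
\max_{m\le j\le N}\ \sup_{[0,1]}|G^{(j)}|\le\Lambda e^\Lambda\max_{m\le j<N}|G^{(j)}(t)| .
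$$

**(S2)** If $a\neq0$ and $[t_0,t_0+\rho]\subset[0,1]$, replacing each $G$ by $aG(t_0+\rho\,\cdot)$ gives another system on $X$.

**(S3)** Let $\phi\in C_c^\infty(\mathbb R)$. A Fourier multiplier obtained by composing $\phi$ with a real affine function is convolution with a finite measure. Its norm on all Lebesgue spaces is bounded in terms of $\phi$ alone.

From now on, $\phi\in C_c^\infty(-1,1)$ satisfies $0\le\phi\le1$ and equals $1$ on $[-\frac12,\frac12]$. We write $\mu_*:=\mu(\mu+1)/2$. All families $(F_t)$ belong to $L^p((0,1);L^p(X))$.

**Lemma 2.1** (Bourgain, Demeter and Guth [3]). *Let $\eta>0$. For all sufficiently large integers $L$ the following holds. Let $1\le\mu<N$, let $\mathsf P:X^*\to\mathbb R^\mu$ be linear and onto, and let $f_1,\dots,f_L\in L^p(X)$. Suppose that $\mathsf P$ maps the spectrum of $f_i$ into the $L^{-\mu}$-neighbourhood of*
$$
\{(\tau,\tau^2,\dots,\tau^\mu):\ (i-1)/L\le\tau\le i/L\}.
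$$
*Then*
$$
\Big\|\sum_if_i\Big\|_p^p\le L^{p-1-\mu_*+\eta}\sum_i\|f_i\|_p^p .
$$

This is the usual $\ell^p$ form of decoupling for the moment curve. It follows from the $\ell^2$ inequality at the exponent $\mu(\mu+1)\le p$ by Hölder's inequality, interpolation with $L^\infty$, and Fubini's theorem. For $\mu=1$, Plancherel's theorem replaces [3].

Given $\eta$, we fix such an $L$ with $L\ge N(3N!+2)$. The next lemma is the iteration of Pramanik and Seeger [14], in a form close to that of [1].

**Lemma 2.2.** *Let $0\le m\le k$, $m<\ell<N$, $\mu:=\ell-m$ and $B_1\ge2$. Let $K$ be a power of $L$. Suppose that every $G$ in the spectrum of $F_t$ satisfies*
$$
|G^{(j)}(t)|\le K^{-N}\ \ (m\le j<\ell),\qquad|G^{(\ell)}(t)-1|\le L^{-N},\qquad|G^{(j)}(t)|\le B_1\ \ (\ell<j<N).
$$
*Then, with $I$ running over the uniform partition of $[0,1]$ into $K$ intervals,*
$$
\Big\|\int_0^1F_t\,dt\Big\|_p^p\le C(B_1,\eta)\,K^{p-1-\mu_*+\eta}\sum_I\Big\|\int_IF_t\,dt\Big\|_p^p .
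$$

*Proof.* By (S1), every $G$ in these spectra satisfies $\sup|G^{(\ell+1)}|\le B_2:=\Lambda e^\Lambda B_1$. Let $\rho_0$ be the largest negative power of $L$ with $B_2\rho_0\le L^{-N}$. By Hölder's inequality, we may pass from $[0,1]$ to intervals of length $\max(\rho_0,1/K)$ at the cost of a factor $\rho_0^{1-p}$.

Now let $J=[t_0,t_0+\rho]$ with $L/K\le\rho\le\rho_0$. Define
$$
\mathsf PG:=\big(i!\,(-\rho)^{-i}\,G^{(\ell-i)}(t_0)\big)_{1\le i\le\mu}.
$$
This map is onto by (S1). Let $t=t_0+\rho\tau\in J$, and let $G$ belong to the spectrum of $F_t$. Taylor's formula for $G^{(\ell-i)}$ about $t$ gives
$$
|(\mathsf PG)_i-\tau^i|\le3N!\,K^{-N}\rho^{-N}+|G^{(\ell)}(t)-1|+B_2\rho\le(3N!+2)L^{-N}.
$$
Hence $\mathsf PG$ lies within $L^{1-N}\le L^{-\mu}$ of $(\tau,\dots,\tau^\mu)$. By Lemma 2.1, we may divide $J$ into $L$ equal intervals at the cost of a factor $L^{p-1-\mu_*+\eta}$. We repeat this until the length is $1/K$. $\square$

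Fix $B\ge3$. For $0\le m<n\le k+1$, call $b=(b_m,\dots,b_{n-1})\in(0,1]^{n-m}$ *log-convex* if $b_j^2\le b_{j-1}b_{j+1}$ for $m<j<n-1$. Set $\Pi(b):=\prod_jb_j$ and
$$
\Theta_t(b):=\Big\{G:\ |G^{(j)}(t)|\le b_j\ \ (m\le j<n),\quad1\le\max_{n\le j<N}|G^{(j)}(t)|\le B\Big\}.
$$

**Proposition 2.3.** *Let $0<\varepsilon<1$. If $b$ is log-convex and the spectrum of $F_t$ lies in $\Theta_t(b)$ for every $t$, then*
$$
\Big\|\int_0^1F_t\,dt\Big\|_p^p\le C(B,\varepsilon)\,\Pi(b)^{1-\varepsilon}\int_0^1\|F_t\|_p^p\,dt .
$$

*Proof.* Let $\mathcal D(b)$ be the least number that can replace $C(B,\varepsilon)\Pi(b)^{1-\varepsilon}$ here, for all systems and all such families. Hölder's inequality gives $\mathcal D(b)\le1$. We bound
$$
S(b):=\mathcal D(b)/\Pi(b)^{1-\varepsilon}
$$
by induction on $n-m$.

*Step 1: a large entry.* Let $0<\kappa<1$ and suppose that $\max_jb_j>\kappa$. If $n-m=1$, then $S(b)\le1/\kappa$.

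Otherwise, log-convexity implies that the first or the last entry exceeds $\kappa$. Delete that entry, and call the resulting sequence $b'$. In either case $\Theta_t(b)\subset\Theta_t(b')$; for the last entry we use $b_{n-1}\le1\le B$. Thus $S(b)\le S(b')/\kappa$. By the induction hypothesis,
$$
S(b)\le C_\kappa\qquad\text{whenever }\max_jb_j>\kappa . \tag{5}
$$

*Step 2: decomposition.* Take $\eta=\varepsilon/2$ and the corresponding $L$. We choose constants in decreasing order of the index, starting from $\theta_{N-1}:=1/2$. Given $\theta_\ell$ with $n\le\ell<N$, let $K_\ell\ge8B/\theta_\ell$ be a large power of $L$, to be specified in terms of $\theta_\ell$, and put
$$
\theta_{\ell-1}:=K_\ell^{-N-1}.
$$
Finally let $\kappa:=\theta_{n-1}$, and assume that $b_j\le\kappa$ for all $j$.

Choose $\phi_0\in C_c^\infty(-1,1)$ whose integer translates sum to $1$. For $n\le\ell<N$, let $h_\ell:=\theta_\ell L^{-N}/4$. For $a\in h_\ell\mathbb Z$, let $F_t^{\ell,a}$ be obtained from $F_t$ by the multiplier
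$$
\phi_0\Big(\frac{G^{(\ell)}(t)-a}{h_\ell}\Big)\Big(1-\phi\Big(\frac{G^{(\ell)}(t)}{\theta_\ell}\Big)\Big)\prod_{n\le j<\ell}\phi\Big(\frac{G^{(j)}(t)}{\theta_j}\Big).
$$
These multipliers sum to $1-\prod_{n\le j<N}\phi(G^{(j)}(t)/\theta_j)$, which equals $1$ near $\Theta_t(b)$. Hence $F_t=\sum_{\ell,a}F_t^{\ell,a}$. By (S3), $\|F^{\ell,a}_t\|_p\le C\|F_t\|_p$, with $C$ independent of all the $\theta_j$.

Only values with $\theta_\ell/4\le|a|\le B+1$ contribute, and their number is at most $C(\theta_\ell)$. On the spectrum of $F_t^{\ell,a}$ we have
$$
|G^{(j)}(t)|\le K_\ell^{-N-1}\quad(m\le j<\ell),\qquad|G^{(\ell)}(t)/a-1|\le L^{-N}. \tag{6}
$$
Therefore Lemma 2.2 applies to $F^{\ell,a}_t$ in the system $G/a$, with $K=K_\ell$ and $B_1=4B/\theta_\ell$.

*Step 3: rescaling.* Write $K=K_\ell$ and $\mu=\ell-m$. On an interval $I=[t_0,t_0+1/K]$ we use the system
$$
\widetilde G(\tau):=2a^{-1}K^\ell\,G(t_0+\tau/K).
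$$
Let $G$ lie in the spectrum of $F_t^{\ell,a}$, where $t=t_0+\tau/K$. By (6) and $K\ge8B/\theta_\ell$,
$$
1\le\widetilde G^{(\ell)}(\tau)\le3,\qquad|\widetilde G^{(j)}(\tau)|\le1\quad(m\le j<N,\ j\ne\ell).
$$
Moreover, for $m\le j<n$,
$$
|\widetilde G^{(j)}(\tau)|\le b^\ell_j:=8\theta_\ell^{-1}K^{\ell-j}b_j,\qquad\text{and}\qquad2b_j\le b_j^\ell\le1 .
$$
The sequence $b^\ell$ is log-convex, and $\widetilde G\in\Theta_\tau(b^\ell)$. Consequently
$$
\Big\|\int_IF^{\ell,a}_t\,dt\Big\|_p^p\le K^{1-p}\,\mathcal D(b^\ell)\int_I\|F_t^{\ell,a}\|_p^p\,dt .
$$
Combining this with Lemma 2.2, and summing over $I$, $a$ and $\ell$, we get
$$
\mathcal D(b)\le\sum_{\ell=n}^{N-1}C(\theta_\ell)\,K_\ell^{\varepsilon/2-\mu_*}\,\mathcal D(b^\ell).
$$

Since $\sum_{j=m}^{n-1}(\ell-j)\le\mu_*$, we have $\Pi(b^\ell)\le(8/\theta_\ell)^NK_\ell^{\mu_*}\Pi(b)$. As $\mu_*\ge1$, it follows that
$$
S(b)\le\sum_{\ell=n}^{N-1}C'(\theta_\ell)\,K_\ell^{-\varepsilon/2}\,S(b^\ell).
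$$
Here $C'(\theta_\ell)$ depends neither on $K_\ell$ nor on the $\theta_j$ with $j<\ell$. We now specify $K_\ell$ by requiring $C'(\theta_\ell)K_\ell^{-\varepsilon/2}\le1/N$.

Then $S(b)\le\max_\ell S(b^\ell)$. The passage from $b$ to $b^\ell$ at least doubles every entry, so after finitely many steps (5) applies. Hence $S(b)\le C_\kappa$ for every log-convex $b$. $\square$

### 2.2 Derivation of the smoothing estimate

We assume the hypotheses of Theorem 1.4. For bounded $\lambda$ the estimate follows from Minkowski's inequality, so let $\lambda$ be large. Fix $0<\varepsilon<1/4$ and put $R:=\lambda^\varepsilon$.

For $\xi/\lambda\in\operatorname{supp}\beta$, the function $g(t):=\xi\cdot H(t)$ satisfies
$$
\max_{0\le l<d}|g^{(l)}(t)|\ge c_0\lambda,\qquad|g^{(l)}(t)|\le C_l\lambda\quad(l\ge0). \tag{7}
$$
We first localize to the times at which the phase $\xi\cdot\gamma_q(t)$ is nearly stationary. Since its derivative is $qg$ and $q>0$, these times do not depend on $q$.

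Let $w_0:=\lambda^{1/d}$. For $w=w_0,2w_0,4w_0,\dots$, set
$$
\Phi_w(t,\xi):=\prod_{l=1}^{d-1}\phi\big(g^{(l)}(t)/w^{l+1}\big),\qquad\Psi_{w_0}:=\Phi_{w_0},\qquad\Psi_w:=\Phi_w-\Phi_{w/2}\quad(w>w_0).
$$
By (7), $\Phi_w=1$ once $w\ge C\lambda^{1/2}$. Hence $\beta(\xi/\lambda)=\sum_w(\sigma_w+\sigma_w')$, where the sum is over $O(\log\lambda)$ values $w\le C\lambda^{1/2}$ and
$$
\sigma_w:=\beta(\xi/\lambda)\,\Psi_w\,\phi\Big(\frac{g(t)}{Rw}\Big),\qquad\sigma'_w:=\beta(\xi/\lambda)\,\Psi_w\,\Big(1-\phi\Big(\frac{g(t)}{Rw}\Big)\Big).
$$
By (S3), the operators $\sigma_w(t,D)$ and $\sigma'_w(t,D)$ are uniformly bounded on $L^\infty(\mathbb R^d)$.

**Lemma 2.4.** *For every $M\ge1$ and $q\in\mathcal K$,*
$$
\int_0^1\|\sigma_w(t,D)f\|_p^p\,dt\le C\,\frac Rw\,\|f\|_p^p, \tag{8}
$$
$$
\Big\|\int_0^1\big(\sigma'_w(t,D)f\big)(\cdot+\gamma_q(t))\,\chi(t)\,dt\Big\|_p\le C_M\lambda^{-M}\|f\|_p . \tag{9}
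$$

*Proof.* By interpolation with $L^\infty$, it is enough to prove both estimates for $p=2$.

For (8), by Plancherel's theorem, it suffices to show that $\{t:\sigma_w(t,\xi)\ne0\}$ has measure $O(R/w)$ for each $\xi$. At a point of this set, $|g(t)|\le Rw\le C\lambda^{3/4}$, and
$$
|g^{(l)}(t)|\ge c\,w^{l+1}\quad\text{for some }1\le l<d. \tag{10}
$$
For $w>w_0$, this holds because otherwise $\Phi_w=\Phi_{w/2}=1$. For $w=w_0$, it follows from (7). By (7) and (10), $w^{l+1}\le C\lambda$.

Using (7), divide $[0,1]$ into $O(1)$ intervals, on each of which $|g^{(l_0)}|\ge c_0\lambda/2$ for some fixed $l_0<d$. An interval with $l_0=0$ does not meet our set. On the other intervals there are two cases.

- If $w^{l_0+1}\le C\lambda$, then (10) holds throughout the interval with $l=l_0$ and a smaller $c$.
- Otherwise the index in (10) satisfies $l<l_0$. By Rolle's theorem, for each such $l$ the inequality in (10) defines a union of $O(1)$ subintervals.

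On an interval where $|g^{(l)}|\ge cw^{l+1}$, the classical sublevel set estimate gives
$$
|\{t:|g(t)|\le Rw\}|\le C\big(Rw/w^{l+1}\big)^{1/l}\le CR/w .
$$
This proves (8).

The operator in (9) has multiplier $\int e^{i\xi\cdot\gamma_q(t)}\sigma_w'(t,\xi)\chi(t)\,dt$. On the support of $\sigma'_w$ we have $|g|\ge Rw/2$. We also have $|g^{(l)}|\le C_lw^{l+1}$ there for all $l\ge1$: for $l<d$ by construction, and for $l\ge d$ because $\lambda\le w^d$. Hence, on this support,
$$
|\partial_t^j(\sigma_w'\chi)|\le C_jw^j,\qquad\Big|\partial_t^j\frac1{qg}\Big|\le\frac{C_jw^j}{Rw}.
$$
Integrating by parts $j$ times bounds the multiplier by $C_jR^{-j}$. This proves (9). $\square$

*Proof of Theorem 1.4.* Let $X:=\mathbb R^d\times\mathcal P_k$. Let $\mathcal G$ be the space of functions $G$ on $[0,1]$ such that $G^{(k)}=\xi_G\cdot H$ for some $\xi_G\in\mathbb R^d$. The vector $\xi_G$ is unique, and $\dim\mathcal G=N$.

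We can write $H^{(d)}=\sum_{l<d}c_{k+l}(t)H^{(l)}$ with smooth scalar coefficients. Thus $\mathcal G$ is the solution space of an equation of the type considered in Section 2.1, for some $\Lambda$ depending on $H$.

For $G\in\mathcal G$ and $q\in\mathcal P_k$, define
$$
\Gamma_t(G,q):=\sum_{j=0}^{k-1}(-1)^{k-1-j}\,q^{(k-1-j)}(t)\,G^{(j)}(t).
$$
Since $q^{(k)}=0$, differentiation gives $\frac d{dt}\Gamma_t(G,q)=qG^{(k)}=\xi_G\cdot\gamma_q'$. Therefore
$$
\langle G,(x,q)\rangle:=\xi_G\cdot(x+\gamma_q(t))-\Gamma_t(G,q) \tag{11}
$$
does not depend on $t$. Taking $t=0$ shows that this pairing is nondegenerate. It identifies $X^*$ with $\mathcal G$ and makes $X$ a system.

Choose a Schwartz function $\psi$ on $\mathcal P_k$ with compact spectrum and with $|\psi|\ge1$ on $\mathcal K$. For fixed $w$, set
$$
F_t(x,q):=\chi(t)\,\psi(q)\,\big(\sigma_w(t,D)f\big)(x+\gamma_q(t)).
$$
Then $\|F_t\|_{L^p(X)}\le C\|\sigma_w(t,D)f\|_p$.

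Let $G$ belong to the spectrum of $F_t$. By (11), $\xi_G$ lies in the support of $\sigma_w(t,\cdot)$, and $-\Gamma_t(G,\cdot)$ lies in the spectrum of $\psi$. Testing the latter on the polynomials $(\cdot-t)^{k-1-j}$, and using (7), we obtain
$$
|G^{(j)}(t)|\le C_*\ \ (0\le j<k),\qquad|G^{(k)}(t)|\le Rw,\qquad c_0\lambda\le\max_{k<j<N}|G^{(j)}(t)|\le C\lambda .
$$
For large $\lambda$ we have $C_*\le Rw\le c_0\lambda$. Hence
$$
b:=(c_0\lambda)^{-1}(C_*,\dots,C_*,Rw)\in(0,1]^{k+1}
$$
is log-convex.

Apply Proposition 2.3 in the system $G/(c_0\lambda)$, with $m=0$ and $n=k+1$. Together with (8), it gives
$$
\Big\|\int_0^1F_t\,dt\Big\|_p^p\le C\big(\lambda^{-k-1}Rw\big)^{1-\varepsilon}\,\frac Rw\,\|f\|_p^p\le C\lambda^{-k-1+(k+3)\varepsilon}\|f\|_p^p .
$$
We sum over the $O(\log\lambda)$ values of $w$ and add the terms estimated in (9). Since $\varepsilon$ is arbitrarily small, the theorem follows. $\square$

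## 3 Proof of the observability inequality

### 3.1 Energy and covering estimates

For $V\in C([0,T];\mathbb R^d)$, write $\alpha_V(t):=\int_0^tV(\tau)\,d\tau$. The first lemma is the method of characteristics in energy form.

**Lemma 3.1.** *If no translate of $\alpha_V([0,T])$ is contained in $\overline\Omega$, then (3) holds. If some translate is contained in $\Omega$, then $V$ does not observe $\Omega$.*

*Proof.* In the first case, the open sets $O_\tau:=\{y:y+\alpha_V(\tau)\notin\overline\Omega\}$, $0\le\tau\le T$, cover $\mathbb R^d$. Fix $t_0\in[0,T]$. Choose finitely many nonnegative $\zeta_i\in C_c^\infty(O_{\tau_i})$ such that $\sum_i\zeta_i\le1$, with equality on $\overline\Omega-\alpha_V(t_0)$.

The function $z_i:=\zeta_i(x-\alpha_V(t))\,u^2$ belongs to $W^{1,1}(Q)$. It satisfies $\partial_tz_i+\operatorname{div}(z_iV)=0$ and vanishes at $t=\tau_i$. Integrating between $\tau_i$ and $t_0$ gives
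$$
\int_\Omega z_i(x,t_0)\,dx\le\int_0^T\!\!\int_{\partial\Omega}|V\cdot\nu|\,z_i\,dS\,dt .
$$
Summing over $i$ proves (3).

In the second case, suppose that $x_0+\alpha_V([0,T])\subset\Omega$. If $h$ is a bump function with sufficiently small support about the origin, then $h(x-x_0-\alpha_V(t))$ is a nonzero solution vanishing on $\partial\Omega\times(0,T)$. $\square$

**Proposition 3.2.** *Assume (2), and let $s>d-1$. For $E\subset\mathbb R^d$, put*
$$
Z(E):=\{(x,q)\in\mathbb R^d\times\mathcal K:\ x+\gamma_q([0,T])\subset E\}.
$$
*Then $\mathcal H^s_\infty(Z(E))\le C|E|$, where $|E|$ is the outer Lebesgue measure and $C$ is independent of $E$.*

*Proof.* Restrict to a time interval on which the determinant in (2) does not vanish, and rescale it to $[0,1]$. Restriction can only enlarge $Z(E)$, and rescaling amounts to an invertible linear change of $(x,q)$. So we may assume the hypotheses of Theorem 1.4.

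We may also assume that $E$ is open and of finite measure. Let $f:=\mathbf 1_E$ and $p:=N(N-1)$. Let $\mathcal K'$ be a compact neighbourhood of $\mathcal K$ consisting of positive polynomials.

Choose $\chi$ with integral $1$, and $\beta_0\in C_c^\infty(\mathbb R^d)$ equal to $1$ near the origin. Define $A_\lambda$ using $\beta:=\beta_0-\beta_0(2\,\cdot)$ for $\lambda=2,4,8,\dots$, and define $A_1$ using $\beta_0$. The estimate of Theorem 1.4 on $\mathbb R^d\times\mathcal K'$ holds for all these operators, trivially so for $A_1$.

As $\lambda\to\infty$, the functions $\beta_0(D/\lambda)f$ converge boundedly to $1$ at every point of $E$. Hence $\sum_\lambda A_\lambda f=1$ on $Z(E)$. Given $\varepsilon>0$, there is therefore $c>0$ such that $Z(E)$ is the union of the sets
$$
Z_\lambda:=\{z\in Z(E):|A_\lambda f(z)|\ge c\lambda^{-\varepsilon}\}.
$$

Since $\|f\|_\infty\le1$, the function $A_\lambda f$ has Lipschitz constant at most $C\lambda$. Put $r_\lambda:=c'\lambda^{-1-\varepsilon}$, with $c'$ small. The ball of radius $r_\lambda$ about any point of $Z_\lambda$ lies in $\mathbb R^d\times\mathcal K'$, and $|A_\lambda f|\ge c\lambda^{-\varepsilon}/2$ on it.

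If $n_\lambda$ such balls are disjoint, Theorem 1.4 gives
$$
n_\lambda\,r_\lambda^N\,\lambda^{-p\varepsilon}\le C\lambda^{-k-1+p\varepsilon}|E| .
$$
Since $N-k-1=d-1$, this means
$$
n_\lambda\le C\lambda^{d-1+(N+2p)\varepsilon}|E| .
$$
The doubles of a maximal disjoint collection cover $Z_\lambda$. Thus
$$
\mathcal H^s_\infty(Z(E))\le\sum_\lambda n_\lambda(4r_\lambda)^s\le C|E|\sum_\lambda\lambda^{d-1-s+(N+2p)\varepsilon}.
$$
The last sum converges when $\varepsilon$ is small. $\square$

### 3.2 The proof

*Proof of Theorem 1.2.* The set $Z(\overline\Omega)$ is compact. Let $\mathcal E$ be its projection onto $\mathcal P_k$. For $q\in\mathcal K\setminus\mathcal E$, Lemma 3.1 gives (3). Projections do not increase Hausdorff content, and $|\overline\Omega|=|\Omega|$. Hence (4) follows from Proposition 3.2.

For (a), choose $s>d-1$ with $\mathcal H^s_\infty(\mathcal K)>0$, and put $v_0:=\mathcal H_\infty^s(\mathcal K)/C_s$. If $|\Omega|<v_0$, then (4) shows that $\mathcal E\ne\mathcal K$.

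For (b), note that $\sum_i\delta_i^k\le\big(\sum_i\delta_i^s\big)^{k/s}$ for $\delta_i\ge0$ and $s\le k$. The Lebesgue measure of $\mathcal E$ is therefore at most $C\,\mathcal H^s_\infty(\mathcal E)^{k/s}$. $\square$

## Appendix

*Proof of Theorem 1.3.* Fix an integer $M\ge2$. For $0\le i\le M$, let $\rho_i:=M^{-i}$ and $t_i:=iT/M$. Let $\mathcal F_i\subset\mathcal F$ be a $\rho_i$-net with at most $C\rho_i^{1-d}$ elements. For $i\ge1$, choose a map $\pi_i:\mathcal F_i\to\mathcal F_{i-1}$ that moves each element by at most $\rho_{i-1}$.

Given $V\in\mathcal F$, choose $V_M\in\mathcal F_M$ within $\rho_M$ of $V$, and define $V_{i-1}:=\pi_iV_i$. Then $\|V-V_i\|_\infty\le2\rho_i$. We translate the trajectory of $V$ by
$$
x_V:=-\sum_{j=1}^M\alpha_{V_j-V_{j-1}}(t_j).
$$
For $t\in[t_{i-1},t_i]$,
$$
\begin{aligned}
x_V+\alpha_V(t)={}&\Big[\alpha_{V_{i-1}}(t)-\sum_{j<i}\alpha_{V_j-V_{j-1}}(t_j)\Big]\\
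&+\int_{t_i}^t(V_i-V_{i-1})\,d\tau+\alpha_{V-V_i}(t)-\sum_{j>i}\alpha_{V_j-V_{j-1}}(t_j).
\end{aligned}
$$
The three terms in the second line have norms at most $T\rho_i$, $2T\rho_i$ and $2T\rho_i$.

The bracket depends only on $t$ and $V_{i-1}$. Since $\mathcal F$ is bounded, it traces an arc of length $O(1/M)$. The closed $5T\rho_i$-neighbourhood of this arc has volume $O(\rho_i^{d-1}/M)$.

Taking the union over $V_{i-1}\in\mathcal F_{i-1}$ and over $i$, we obtain a compact set $E$ that contains a translate of every trajectory. Its volume satisfies
$$
|E|\le C\sum_{i=1}^M\rho_{i-1}^{1-d}\,\frac{\rho_i^{d-1}}M=CM^{1-d}.
$$

Adding finitely many segments makes $E$ connected without changing its volume. Choose $h\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $E$, with support of volume at most $2CM^{1-d}$. By Sard's theorem, $h$ has a regular value $y\in(0,1)$. The component $\Omega$ of $\{h>y\}$ containing $E$ is a domain, and $|\Omega|\le2CM^{1-d}$.

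By Lemma 3.1, no $V\in\mathcal F$ observes $\Omega$. Since $M$ is arbitrary, the theorem follows. $\square$
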